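# Sharp Spectral Bounds for Trapping Sets of LDPC Row Layered Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the transition matrix in the linear state-space model of a trapping set under row layered decoding of quasi-cyclic (QC) low-density parity-check (LDPC) codes. The trapping set is assumed to be connected, leafless and elementary, and not a simple cycle. Farsiabi and Banihashemi proved that the spectral radius $\tilde r$ of this matrix is a simple eigenvalue and is at least the spectral radius $r$ for flooding. We prove that $\tilde r>r^2$ for every layer order. When degrees and layers are unrestricted, this is best possible at every value of $r$. We also show that all other eigenvalues have modulus below $\tilde r$, and we obtain the spectrum and the dominant eigenvectors from a matrix of half the size. For trapping sets with at most $J$ layers in which each variable node has $d$ missatisfied check nodes, we find the exact minimum and maximum of $\tilde r$ for all $3\le d\le J$. The minimum is $2^d-d+o(1)$ as $d\to\infty$, although $r=d-1$. The maximum is asymptotic to $(2\cos\frac{\pi}{d+1})^J$ for fixed $d$ and $J\to\infty$. The two bounds extend to irregular trapping sets through the average and the maximum degree, respectively. Finally, minimizing $\tilde r$ over layer orders is NP-hard when the number of layers is part of the input.

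**Index Terms:** LDPC codes, row layered decoding, error floor, trapping sets, linear state-space model, non-backtracking matrix.

## I. Introduction

At high signal-to-noise ratios, iterative decoders of LDPC codes fail mostly on small subgraphs of the Tanner graph, known as *trapping sets* (TSs) [1]. For the sum-product algorithm with flooding schedule, the messages inside an elementary TS are commonly described by the linear state-space model of Sun [2], Schlegel and Zhang [3], and Butler and Siegel [4]. The spectral radius $r$ of its transition matrix is the growth rate of these messages, and it is still used to compare TS structures [5]. This matrix can have several eigenvalues of modulus $r$, and the messages can then oscillate [6].

Farsiabi and Banihashemi extended the model to row layered decoders [7], and later to column layered ones [8]. Their main spectral result [7, Theorem 5] concerns a leafless elementary TS (LETS) that is not a simple cycle. It states that the spectral radius $\tilde r$ of the row layered transition matrix is a simple eigenvalue larger than one, with non-negative eigenvectors obtained from a single irreducible block. They also prove that $\tilde r\ge r$ [7, Proposition 1], and they observe numerically that layer orders with larger $\tilde r$ tend to give higher error floors. We know of no stronger general bound on $\tilde r$. These results leave open whether $\tilde r$ strictly dominates the other eigenvalues, and how small or large it can be.

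In this paper, we strengthen these results. For a connected LETS that is not a simple cycle, we prove the following.

1. The irreducible block is always primitive. Its size, its spectrum and the dominant eigenvectors are given by explicit formulas (Theorem 1).
2. We have $\tilde r>r^2$. When degrees and layers are unrestricted, the pairs $(r,\tilde r)$ are dense in the region that this inequality allows (Theorem 2).
3. There is a lower bound on $\tilde r$ that is exponential in the average degree of the LETS, and an upper bound in terms of its maximum degree and number of layers. Regular LETSs attain both (Theorem 3).

Two consequences follow. If the gains of the model are positive and tend to one, and the external inputs are bounded and independent of the channel inputs, then the error indicator of [7] determines the eventual sign of every message. Also, finding the layer order with the smallest $\tilde r$ is NP-hard when the number of layers is unbounded. All our statements are about the linear model, and we make no claim about its accuracy for the nonlinear decoder.

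Several of our tools have precedents. Sharon, Litsyn and Goldberger [9] found that computation trees grow about twice as fast under serial schedules as under flooding. Varga [10] proved that, for a symmetric non-negative convergent Jacobi matrix, the Gauss–Seidel spectral radius is at least the square of the Jacobi one. Theorem 2(a) is a strict analogue for a non-symmetric matrix with $r>1$. Our determinant formula is modeled on the Ihara–Bass formula [11]. The averaging in our lower bound follows Alon, Hoory and Linial [12]. The upper bound starts from the idea, used by Flammini and Pérennès [13] for periodic gossip protocols, of bounding a matrix of delays by the norms of its local blocks.

Section II describes the model, and Section III contains the three theorems. The consequences are derived in Section IV. In Section V, we compare our bounds with the values reported in [7], and Section VI concludes.

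## II. Preliminaries

### A. Notations and non-negative matrices

We write $\rho(\mathbf X)$ for the spectral radius of $\mathbf X$ and $\|\mathbf X\|$ for its Euclidean operator norm. Inequalities between vectors or matrices are entrywise.

We use the Perron–Frobenius theory [14, Ch. 8] in the following form. Every square matrix $\mathbf X\ge\mathbf 0$ has a non-negative eigenvector for $\rho(\mathbf X)$. If $\mathbf X$ is also irreducible, then:

- **(P1)** $\rho(\mathbf X)$ is a simple eigenvalue with positive left and right eigenvectors, and it is strictly increasing in each entry of $\mathbf X$.
- **(P2)** If $\mathbf x\ge\mathbf 0$, $\mathbf x\ne\mathbf 0$ and $\mathbf{Xx}\le c\mathbf x$, then $\rho(\mathbf X)\le c$. Equality holds if and only if $\mathbf{Xx}=c\mathbf x$.
- **(P3)** The *period* of $\mathbf X$ is the greatest common divisor of the $n\ge1$ for which $\mathbf X^n$ has a positive diagonal entry. If it is one, $\mathbf X$ is called *primitive*. In that case all large powers of $\mathbf X$ are positive, and all other eigenvalues have modulus below $\rho(\mathbf X)$.

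### B. Trapping sets and layers

As in [7], the parity-check matrix is an array of circulant permutation matrices and zero blocks, and each row block is one layer. An $(a,b)$ LETS is a set of $a$ variable nodes (VNs) whose induced subgraph has $b$ check nodes (CNs) of degree one and all other CNs of degree two. The latter are called *missatisfied*, and every VN must be adjacent to at least two of them.

The *normal graph* $G=(V,E)$ of the LETS has the VNs as vertices and the missatisfied CNs as edges. Parallel edges are allowed. Let $m=|E|$, let $d(v)$ be the degree of $v$ in $G$, and put $\bar d=2m/a$ and $\Delta=\max_v d(v)$.

**Throughout the paper, $G$ is connected and is not a cycle.** Hence $\Delta\ge3$ and $m>a$.

Let $\tau(e)\in\{1,\dots,J\}$ be the position of the layer of $e$ in the updating order. Some layers may contain no edge of $G$. A VN has at most one CN in each layer, so $\tau$ is a proper edge coloring. We list the edges at $v$ as $e_1(v),\dots,e_{d(v)}(v)$ in increasing order of $\tau$.

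Conversely, every properly edge-colored loopless graph of minimum degree at least two arises in this way. Take the lifting degree to be at least $m$. Give each vertex its own column block, and give each edge $e$ its own row in row block $\tau(e)$. For each incident pair $(v,e)$, choose the circulant that joins the first column of block $v$ to the row of $e$, and set the other blocks to zero. We can therefore specify examples by $(G,\tau)$.

### C. Linear state-space model

There are $2m$ states $(v,e)$, one for each message from a VN $v$ to a missatisfied CN $e$. Let $\mathbf R$ be the permutation matrix that swaps the two states of each edge. For a state vector $\mathbf x$, write
$$x(v,i)=x(v,e_i(v)),\qquad \bar x(v,i)=(\mathbf{Rx})(v,i).$$
These are the messages leaving and entering $v$ along its $i$th edge.

The flooding transition matrix $\mathbf A$ is defined by
$$(\mathbf{Ax})(v,i)=\sum_{j\ne i}\bar x(v,j).$$
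Under our assumption on $G$, it is irreducible and $r=\rho(\mathbf A)>1$ [4]. Split it as $\mathbf A=\mathbf A_l+\mathbf A_u$, where $\mathbf A_l$ contains the terms with $j<i$. Put $\mathbf A(z)=\mathbf A_l+z\mathbf A_u$, so that
$$(\mathbf A(z)\mathbf x)(v,i)=\sum_{j<i}\bar x(v,j)+z\sum_{j>i}\bar x(v,j).\tag{1}$$
Thus $\mathbf A(z)=\mathbf W(z)\mathbf R$, where $\mathbf W(z)$ has one diagonal block for each VN. Each block has ones below its diagonal, zeros on it, and $z$ above it.

Let $\mathcal A_k$ be the identity matrix with the rows of the states in layer $k$ replaced by those of $\mathbf A$. The *layered transition matrix*, denoted by $\tilde{\mathbf A}_{J\to1}$ in [7], is
$$\mathbf T=\mathcal A_J\cdots\mathcal A_1,\qquad\text{and}\qquad\tilde r=\rho(\mathbf T).$$
The inputs and gains of the model will be needed only in Section IV.

## III. Spectral Properties of the Layered Transition Matrix

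### A. Relationship with the flooding digraph

The flooding digraph has an arc $\sigma'\to\sigma$ whenever $\mathbf A(\sigma,\sigma')=1$. It is strongly connected. We call an arc *delayed* if it belongs to $\mathbf A_u$. Every other arc leads to a later layer. Hence $\mathbf A_l$ is nilpotent, and every closed walk contains a delayed arc.

**Lemma 1.** *We have $\mathbf T=(\mathbf I-\mathbf A_l)^{-1}\mathbf A_u$. For $n\ge1$, the entry $\mathbf T^n(\sigma,\sigma')$ counts the walks from $\sigma'$ to $\sigma$ that start with a delayed arc and contain exactly $n$ delayed arcs.*

*Proof.* When a layer is updated, the earlier layers hold their new values and the later layers hold their old ones. So $\mathbf x'=\mathbf{Tx}$ satisfies $\mathbf x'=\mathbf A_l\mathbf x'+\mathbf A_u\mathbf x$. The second claim follows from $\mathbf T=\sum_{k\ge0}\mathbf A_l^k\mathbf A_u$. ∎

**Lemma 2.** *We have $\tilde r>1$. With $\zeta=1/\tilde r$, there is a vector $\mathbf u>\mathbf 0$ such that*
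$$\mathbf{Tu}=\tilde r\mathbf u,\qquad \mathbf A(\zeta)\mathbf u=\mathbf u.\tag{2}$$
*Conversely, if $\mathbf A(z)\mathbf x=\mathbf x$ for some $z>0$ and some nonzero $\mathbf x\ge\mathbf 0$, then $z=\zeta$.*

*Proof.* A closed walk can be started at a delayed arc. By Lemma 1, $\mathbf T$ is therefore not nilpotent, and $\tilde r>0$. Let $\mathbf u\ge\mathbf 0$ be an eigenvector for $\tilde r$. Lemma 1 gives $\mathbf A(\zeta)\mathbf u=\mathbf u$.

Since $\mathbf A(z)$ is irreducible for $z>0$, (P1) and (P2) give $\rho(\mathbf A(\zeta))=1$ and $\mathbf u>\mathbf 0$. The function $\rho(\mathbf A(z))$ is strictly increasing and equals $r>1$ at $z=1$. This gives $\zeta<1$ and, with (P2), the converse. ∎

The symbols $\zeta$ and $\mathbf u$ keep this meaning from now on.

### B. Spectrum and dominant eigenvectors

Let $\mathbf P(z)$ be the weighted cyclic shift of the states at each VN:
$$(\mathbf P(z)\mathbf x)(v,1)=z\,x(v,d(v)),\qquad (\mathbf P(z)\mathbf x)(v,i)=x(v,i-1)\quad\text{for }i>1.$$
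Let $\mathbf K$ be the $2m\times m$ matrix with $(\mathbf{Ks})(v,e)=s(e)$, and put
$$\mathbf M(z)=\mathbf K^T\mathbf P(z)\mathbf K .$$
This matrix is indexed by the $m$ missatisfied CNs and has at most two nonzero entries in each row. It is irreducible for $z>0$, because each VN contributes a directed cycle through its edges and $G$ is connected.

**Theorem 1.** *For a connected LETS that is not a simple cycle, and for every layer order, the following hold.*

*(a) $\mathbf T$ has exactly $a$ zero columns, those of the messages entering each VN $v$ along $e_1(v)$. Deleting these columns and the corresponding rows leaves a primitive matrix. Hence $\tilde r$ is simple, and all other eigenvalues of $\mathbf T$ have modulus below $\tilde r$. For large $n$, the remaining $2m-a$ columns of $\mathbf T^n$ are positive.*

*(b) The spectrum of $\mathbf T$ is given by*
$$\det(\mathbf I-z\mathbf T)=(1-z)^{m-a}\det\big((1+z)\mathbf I-\mathbf M(z)\big).\tag{3}$$
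*There are exactly $2m-a$ nonzero eigenvalues, counted with multiplicity.*

*(c) We have $\rho(\mathbf M(\zeta))=1+\zeta$. Let $\mathbf s$ and $\mathbf t$ be positive right and left eigenvectors of $\mathbf M(\zeta)$. Then right and left eigenvectors of $\mathbf T$ for $\tilde r$ are given by*
$$\tilde{\mathbf u}=(\mathbf I-\zeta\mathbf R)\mathbf P(\zeta)\mathbf{Ks},\qquad (\mathbf R\tilde{\mathbf w})(v,i)=t(e_1(v))-t(e_i(v)).$$
*The vector $\tilde{\mathbf u}$ is positive, and $(\mathbf R\tilde{\mathbf w})(v,i)>0$ for $i>1$.*

*Proof.* (a) By Lemma 1, $\mathbf T$ and $\mathbf A_u$ have the same zero columns. By (1), the message entering $v$ along $e_j(v)$ has an outgoing delayed arc exactly when $j>1$. Let $H$ be the set of these $2m-a$ states.

From a state of $H$, we can take a delayed arc and then walk to any state. Since the columns outside $H$ vanish, the block of $\mathbf T^n$ on $H$ is the $n$th power of the block of $\mathbf T$ on $H$. By Lemma 1, that block is therefore irreducible. Let $p$ be its period.

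Starting a closed walk at a delayed arc shows that its number of delayed arcs is divisible by $p$. Fix a state, and let $\psi(\sigma)\in\mathbb Z_p$ be the number of delayed arcs in a walk from it to $\sigma$. This is well defined, because any two such walks can be closed by the same return walk. By (1),
$$\psi(v,i)-\bar\psi(v,j)\equiv\begin{cases}0,&j<i,\\ 1,&j>i,\end{cases}\pmod p .$$

Choose $v$ with $d(v)\ge3$. Summing this relation over $(i,j)=(1,2),(2,3),(3,1)$ gives $2$. Summing it over $(2,1),(3,2),(1,3)$ gives $1$. The two left-hand sides are identical, so $p=1$.

The eigenvalues of $\mathbf T$ are those of the block together with $a$ zeros. By (2), $\mathbf T$ has no zero row. The remaining claims now follow from (P3).

(b) On a VN of degree $d$, we have $\mathbf P^d=z\mathbf I$ and $\mathbf W=\mathbf P+\dots+\mathbf P^{d-1}$. Therefore
$$(\mathbf I-\mathbf P)\mathbf W=\mathbf P-z\mathbf I,\qquad \det(\mathbf I-\mathbf P)=(1-z)^a.$$
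Since $\mathbf{KK}^T=\mathbf I+\mathbf R$, it follows that
$$(\mathbf I-\mathbf P)(\mathbf I-\mathbf A(z))=\mathbf I+z\mathbf R-\mathbf{PKK}^T.\tag{4}$$

Let $z\ne\pm1$. Then $\det(\mathbf I+z\mathbf R)=(1-z^2)^m$ and $\mathbf K^T(\mathbf I+z\mathbf R)^{-1}=\mathbf K^T/(1+z)$. By the identity $\det(\mathbf I-\mathbf{XY})=\det(\mathbf I-\mathbf{YX})$, the right-hand side of (4) has determinant
$$(1-z^2)^m\det\Big(\mathbf I-\frac{\mathbf M(z)}{1+z}\Big)=(1-z)^m\det\big((1+z)\mathbf I-\mathbf M(z)\big).$$
Also $\det(\mathbf I-\mathbf A(z))=\det(\mathbf I-z\mathbf T)$, because $\det(\mathbf I-\mathbf A_l)=1$. This proves the polynomial identity (3).

Write $\mathbf M(z)=\mathbf M_0+z\mathbf M_1$. An entry $\mathbf M_1(e,e')$ can be nonzero only if $\tau(e)<\tau(e')$, so $\det(\mathbf I-\mathbf M_1)=1$. Hence (3) has degree exactly $2m-a$.

(c) Take $z=\zeta$. By (2) and (4),
$$(\mathbf I+\zeta\mathbf R)\mathbf u=\mathbf{PKK}^T\mathbf u.$$
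Multiplying by $\mathbf K^T$ shows that $\mathbf K^T\mathbf u>\mathbf 0$ is an eigenvector of $\mathbf M(\zeta)$ for $1+\zeta$. So $\rho(\mathbf M(\zeta))=1+\zeta$, and we may take $\mathbf s=\mathbf K^T\mathbf u$. Multiplying by $\mathbf I-\zeta\mathbf R$ instead gives $\tilde{\mathbf u}=(1-\zeta^2)\mathbf u$.

For the left eigenvector, put $\boldsymbol\xi=(\mathbf I-\mathbf P)^T\mathbf{Kt}$. By (4),
$$\boldsymbol\xi^T(\mathbf I-\mathbf A(\zeta))=\mathbf t^T\big((1+\zeta)\mathbf I-\mathbf M(\zeta)\big)\mathbf K^T=\mathbf 0 .$$
By (P1), $\boldsymbol\xi$ is a multiple of a positive vector. Its entries at $v$ sum to $(1-\zeta)\,t(e_1(v))>0$, so $\boldsymbol\xi>\mathbf 0$.

Put $\tilde{\mathbf w}^T=\boldsymbol\xi^T\mathbf A_u$. From $\boldsymbol\xi^T(\mathbf I-\mathbf A_l)=\zeta\tilde{\mathbf w}^T$ and Lemma 1, we get $\tilde{\mathbf w}^T\mathbf T=\tilde r\tilde{\mathbf w}^T$. Finally, $(\mathbf R\tilde{\mathbf w})(v,i)=\sum_{k<i}\xi(v,k)$, and this sum telescopes because $\xi(v,k)=t(e_k(v))-t(e_{k+1}(v))$ for $k<d(v)$. ∎

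### C. Comparison with the flooding schedule

**Theorem 2.** *Consider connected LETSs that are not simple cycles.*

*(a) For every such LETS and every layer order, $\tilde r>r^2$.*

*(b) With no restriction on the degrees or the number of layers, the closure of the set of pairs $(r,\tilde r)$ is $\{(\alpha,\alpha'):\alpha\ge1,\ \alpha'\ge\alpha^2\}$.*

*(c) The exponent $2$ in (a) cannot be increased even if $\Delta=J=3$.*

*Proof.* We prove (a) here. The constructions for (b) and (c) are in the Appendix.

We have $\zeta\mathbf A_l+\mathbf A_u=\mathbf W(\zeta)^T\mathbf R=\mathbf R\mathbf A(\zeta)^T\mathbf R$. This matrix is irreducible with spectral radius one, so it fixes a vector $\mathbf u'>\mathbf 0$. Thus
$$u(v,i)=\sum_{j<i}\bar u(v,j)+\zeta\sum_{j>i}\bar u(v,j),\qquad u'(v,i)=\zeta\sum_{j<i}\bar u'(v,j)+\sum_{j>i}\bar u'(v,j).$$
Let $\mathbf f$ be the entrywise geometric mean of $\mathbf u$ and $\mathbf u'$. The Cauchy–Schwarz inequality gives
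$$\mathbf f\ge\sqrt\zeta\,\mathbf{Af}.\tag{5}$$

Choose $v$ with $d(v)\ge3$, and put $q_j=\bar u(v,j)/\bar u'(v,j)$. Equality in row $(v,i)$ of (5) requires the numbers $q_j/\zeta$ for $j<i$ and $\zeta q_j$ for $j>i$ to be all equal. For $i=1,2,3$, this gives
$$q_2=q_3,\qquad q_1=\zeta^2q_3,\qquad q_1=q_2,$$
respectively. These cannot all hold, since $\zeta<1$. So (5) is strict in some row, and (P2) gives $\sqrt\zeta\,r<1$. ∎

### D. Extreme values of the dominant eigenvalue

We first define the constants in our bounds. For real $\delta\ge2$ and $0<z<1$, put
$$h_\delta(z)=\frac{z^{1/\delta}-z}{1-z^{1/\delta}}.$$
For an integer $d$, this equals $\sum_{k=1}^{d-1}z^{k/d}$.

**Lemma 3.** *For $\delta>2$, the equation*
$$\lambda(1+1/\lambda)^\delta=2^\delta\tag{6}$$
*has a unique root $\Lambda(\delta)>1$, and $\Lambda(\delta)=2^\delta-\delta+o(1)$ as $\delta\to\infty$. We have $h_\delta(z)\le1$ if and only if $1/z\ge\Lambda(\delta)$, and the equality cases correspond. For fixed $z$, the function $\delta\ln h_\delta(z)$ is strictly convex on $[2,\infty)$.*

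*Proof.* The function $F(z)=1+z-2z^{1/\delta}$ is strictly convex, with $F(0)=1$, $F(1)=0$ and $F'(1)>0$. So it has exactly one zero in $(0,1)$, where it changes from positive to negative. Equation (6) says that $F(1/\lambda)=0$, and $1-h_\delta(z)$ has the sign of $F(z)$.

For large $\delta$, we have $F(\delta^{-2})<0$, so $\Lambda>\delta^2$. Then (6) gives $\Lambda\ge2^\delta/3$ and $2^\delta=\Lambda+\delta+O(\delta^2/\Lambda)$, which is the asymptotic formula.

For convexity, write $z=\exp(-2\theta)$. Then $\delta\ln h_\delta(z)=\delta\phi(1/\delta)$, where
$$\phi(x)=-\theta+\ln\sinh(\theta(1-x))-\ln\sinh(\theta x).$$
The second derivative in $\delta$ is $\phi''(1/\delta)/\delta^3$, and
$$\phi''(x)=\frac{\theta^2}{\sinh^2(\theta x)}-\frac{\theta^2}{\sinh^2(\theta(1-x))}>0\qquad\text{for }0<x<\tfrac12 .$$
This proves the last claim. ∎

Let $\lambda_G>1$ be the root of
$$\prod_{v\in V}h_{d(v)}(1/\lambda)^{d(v)}=1.\tag{7}$$
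It exists and is unique, since the product decreases strictly from $\prod_v(d(v)-1)^{d(v)}>1$ to zero. It depends only on the degree distribution of $G$.

Next, fix integers $3\le d\le J$, and let $0<y<1$. Let $\mathbf N(y)$ be the $d\times d$ matrix with zero diagonal and with entries $y^{(i-j)\bmod J}$ for $i\ne j$. Let $\mathbf C(y)$ be the symmetric adjacency matrix of a $d$-cycle in which one edge has weight $y^{J-d+1}$ and the others have weight $y$.

**Lemma 4.** *The norm $\|\mathbf N(y)\|$ is strictly increasing in $y$. The equations*
$$\|\mathbf N(y)\|=1\qquad\text{and}\qquad\rho(\mathbf C(y))=1+y^J$$
*have the same unique root $y_*$ in $(0,1)$. Put $U(J,d)=y_*^{-J}$ and $c_d=2\cos\frac\pi{d+1}$. Then $U(d,d)=\Lambda(d)$, and*
$$c_d^{\,J}\le U(J,d)\le c_d^{\,J}\big(1-c_d^{\,d-1-J}\big)^{-J}.\tag{8}$$
*In particular, $U(J,d)\sim c_d^{\,J}$ for fixed $d$ and $J\to\infty$.*

*Proof.* For $y'>y$, we have $\mathbf N(y')\ge(y'/y)\mathbf N(y)$. So the norm increases strictly, from $0$ to $d-1$.

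Let $\mathbf Q$ have entries $\mathbf Q(i+1,i)=y$ and $\mathbf Q(1,d)=y^{J-d+1}$, and zeros elsewhere. With $z=y^J$, we have $\mathbf Q^d=z\mathbf I$, $\mathbf N=\mathbf Q+\dots+\mathbf Q^{d-1}$ and $\mathbf C=\mathbf Q+\mathbf Q^T$. Hence $\mathbf N(\mathbf I-\mathbf Q)=\mathbf Q-z\mathbf I$, and expanding gives
$$(\mathbf I-\mathbf Q)^T(\mathbf I-\mathbf N^T\mathbf N)(\mathbf I-\mathbf Q)=(1-z)\big((1+z)\mathbf I-\mathbf C\big).\tag{9}$$
The matrix $\mathbf I-\mathbf Q$ is invertible. So $\mathbf I-\mathbf N^T\mathbf N$ is singular and positive semidefinite exactly when $(1+z)\mathbf I-\mathbf C$ is. The two equations are therefore equivalent. For $J=d$, they read $2y=1+y^d$, which is (6) with $\lambda=y^{-d}$.

Now delete the corner entry of $\mathbf Q$, and form $\mathbf N_0\le\mathbf N$ and $\mathbf C_0$ from the result. Identity (9) holds for these matrices with $z=0$. The matrix $\mathbf C_0$ is $y$ times the adjacency matrix of a path on $d$ vertices, so $\rho(\mathbf C_0)=c_dy$. Thus $\|\mathbf N_0(1/c_d)\|=1$, and $y_*\le1/c_d$. Finally,
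$$1\le\rho(\mathbf C(y_*))\le c_dy_*+y_*^{J-d+1}\le c_dy_*+c_d^{\,d-1-J}.$$
These two estimates of $y_*$ give (8). ∎

**Theorem 3.** *Consider a connected LETS that is not a simple cycle, with at most $J$ layers in any order.*

*(a) We have $\tilde r\ge\lambda_G\ge\Lambda(\bar d)$. Moreover, $\tilde r=\Lambda(\bar d)$ if and only if $G$ is regular and there is a map $\chi:E\to\mathbb Z$ with*
$$\chi(e_{i+1}(v))=\chi(e_i(v))+1\qquad\text{for all }v\text{ and all }i<d(v).\tag{10}$$

*(b) If $\Delta\le d\le J$, then $\tilde r\le U(J,d)$.*

*(c) Let $3\le d\le J$. Over all such LETSs with a $d$-regular normal graph, the minimum of $\tilde r$ is $\Lambda(d)$ and the maximum is $U(J,d)$. Both are attained by simple bipartite normal graphs.*

*Proof.* (a) Fix $v$, and put $d=d(v)$ and $\omega=\zeta^{1/d}$. By (1) and (2),
$$\omega^iu(v,i)=\sum_{j\ne i}\omega^{(i-j)\bmod d}\cdot\omega^j\bar u(v,j).\tag{11}$$
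The coefficients $\omega^{(i-j)\bmod d}$, $j\ne i$, have all row sums and all column sums equal to $h_d(\zeta)$. Apply the weighted arithmetic–geometric mean inequality to each of the $d$ equations, and multiply the results. The powers of $\omega$ cancel, and we obtain
$$\prod_iu(v,i)\ge h_d(\zeta)^d\prod_j\bar u(v,j).\tag{12}$$

Now multiply (12) over all $v$. Each state occurs once on each side, so $\prod_vh_{d(v)}(\zeta)^{d(v)}\le1$. This means that $\tilde r\ge\lambda_G$.

At $z=1/\lambda_G$, Lemma 3 and Jensen's inequality give
$$a\bar d\,\ln h_{\bar d}(z)\le\sum_vd(v)\ln h_{d(v)}(z)=0.$$
Hence $\lambda_G\ge\Lambda(\bar d)$, with strict inequality unless $G$ is regular.

Suppose that $\tilde r=\Lambda(\bar d)$. Then $G$ is $d$-regular with $d\ge3$, we have $h_d(\zeta)=1$, and all the mean inequalities above are equalities. So for each $v$ and $i$, the numbers $\omega^j\bar u(v,j)$ with $j\ne i$ are equal. Since $d\ge3$, they are equal for all $j$.

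Equation (11) now gives $u(v,i)=\bar u(v,i)$. Thus $\mathbf u$ depends only on the edge, and $u(e_{i+1}(v))=u(e_i(v))/\omega$. Scale $\mathbf u$ to equal one on some edge. By connectivity, $u(e)=\omega^{-\chi(e)}$ for integers $\chi(e)$ satisfying (10).

Conversely, let $G$ be $d$-regular and let (10) hold. Put $z=1/\Lambda(d)$ and $x(v,e)=z^{-\chi(e)/d}$. Then (1) gives $\mathbf A(z)\mathbf x=h_d(z)\mathbf x=\mathbf x$, and Lemma 2 gives $\tilde r=\Lambda(d)$.

(b) Let $0<y<1$, and let $\mathbf D$ be the diagonal matrix with entry $y^{\tau(e)}$ at state $(v,e)$. It commutes with $\mathbf R$. By (1),
$$\mathbf D\mathbf A(y^J)\mathbf D^{-1}=\Big(\bigoplus_v\mathbf N_{\Theta_v}(y)\Big)\mathbf R.\tag{13}$$
Here $\Theta_v$ is the set of layers of the edges at $v$. The matrix $\mathbf N_\Theta(y)$ is indexed by $\Theta$, with zero diagonal and off-diagonal entries $y^{(\theta-\theta')\bmod J}$.

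Take $y=\zeta^{1/J}$. Since $\mathbf R$ is orthogonal,
$$1=\rho(\mathbf A(\zeta))\le\max_v\|\mathbf N_{\Theta_v}(y)\|.\tag{14}$$

We claim that $\|\mathbf N_\Theta(y)\|\le\|\mathbf N(y)\|$ whenever $|\Theta|\le d$. Enlarging $\Theta$ cannot decrease the norm, so let $\Theta=\{\theta_1<\dots<\theta_d\}$. Its cyclic gaps are $g_i=\theta_{i+1}-\theta_i$ for $i<d$, and $g_d=J+\theta_1-\theta_d$. They lie in the simplex
$$\Big\{\mathbf g\in\mathbb R^d:\ g_i\ge1,\ \sum_ig_i=J\Big\}.$$

For $i\ne j$, entry $(i,j)$ of $\mathbf N_\Theta$ is $y^{g_j+g_{j+1}+\dots+g_{i-1}}$, with indices read cyclically. This is a convex function of $\mathbf g$. The norm of a non-negative matrix $\mathbf X$ is the maximum of $\mathbf p^T\mathbf{Xq}$ over non-negative unit vectors $\mathbf p$ and $\mathbf q$. So the norm is also convex in $\mathbf g$, and it is largest at a vertex of the simplex.

The vertices are the cyclic shifts of $(1,\dots,1,J-d+1)$. Each gives $\mathbf N(y)$ up to a cyclic relabeling of the indices, which proves the claim. By (14) and Lemma 4, $y\ge y_*$. Hence $\tilde r\le U(J,d)$.

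(c) For the minimum, take $K_{d,d}$ with a proper $d$-edge-coloring $\tau$. Then $\chi=\tau$ satisfies (10).

For the maximum, identify the layers with $\mathbb Z_J$, and take the vertex set $\{0,1\}\times\mathbb Z_J\times\mathbb Z_d$. Each vertex $(\epsilon,c,k)$ has ports $1,\dots,d$, and port $i$ lies in layer $c+i$. Join
$$\text{port }i\text{ of }(0,c,k)\quad\text{to}\quad\text{port }d+1-i\text{ of }(1,\ c+2i-d-1,\ k+i).$$
The two ports lie in the same layer, and every port is used once. The graph is $d$-regular, bipartite and properly colored. The third coordinate makes it simple. Let $G$ be one of its components.

Index the states by ports, and take $y=y_*$ in (13). Every block is then $\mathbf N=\mathbf N(y_*)$. Let $\mathbf F$ be the permutation matrix of $i\mapsto d+1-i$. Since $\mathbf N$ is Toeplitz, $\mathbf{NF}$ is symmetric, and so
$$\rho(\mathbf{NF})=\|\mathbf{NF}\|=\|\mathbf N\|=1.$$
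Choose a nonzero $\mathbf f\ge\mathbf 0$ with $\mathbf{NFf}=\mathbf f$, and let $\mathbf x$ equal $\mathbf f$ on the ports of every vertex. By construction, $\mathbf{Rx}$ equals $\mathbf{Ff}$ at every vertex. Hence the matrix (13) fixes $\mathbf x$, and $\mathbf A(y_*^J)$ fixes $\mathbf D^{-1}\mathbf x$. Lemma 2 gives $\tilde r=U(J,d)$. ∎

In a code with constant column weight $d_v$, an $(a,b)$ LETS has $2m=ad_v-b$. Theorem 3 thus gives bounds that depend only on the class of the LETS and the code parameters.

**Corollary 1.** *Consider a QC-LDPC code with $m_b$ row blocks and constant column weight $d_v\ge3$. For every connected $(a,b)$ LETS that is not a simple cycle, and every layer order,*
$$\Lambda(d_v-b/a)\le\tilde r\le U(m_b,d_v).$$

## IV. Failure Probability and Row Block Permutations

### A. The error indicator

Written over one full iteration, the model of [7] is $\mathbf x^{(0)}=\mathbf 0$ and
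$$\mathbf x^{(\ell)}=\boldsymbol\Gamma_\ell\big(\mathbf A_l\mathbf x^{(\ell)}+\mathbf A_u\mathbf x^{(\ell-1)}+\mathbf{BL}+\boldsymbol\eta_\ell\big).\tag{15}$$
Here $\boldsymbol\Gamma_\ell$ is the deterministic diagonal matrix of CN gains. The vector $\mathbf L$ holds the channel log-likelihood ratios, with $(\mathbf{BL})(v,e)=L_v$, and $\boldsymbol\eta_\ell$ collects the messages from the degree-one CNs.

In [7], the failure probability is taken to be $\lim_\ell\Pr\{\tilde{\mathbf w}^T\mathbf x^{(\ell)}<0\}$. This involves only one projection of the state vector. Theorem 1(a) implies that the projection controls all the messages.

**Proposition 1.** *Consider (15) for a connected LETS that is not a simple cycle. Suppose that the gains are positive and tend to one, that $\mathbf L$ has a density, and that the sequence $(\boldsymbol\eta_\ell)$ is bounded and independent of $\mathbf L$. Then, almost surely, either all state variables tend to $+\infty$ or all tend to $-\infty$. The limit of $\Pr\{\tilde{\mathbf w}^T\mathbf x^{(\ell)}<0\}$ exists and is the probability of the second event.*

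*Proof.* Write (15) as $\mathbf x^{(\ell)}=\mathbf T_\ell\mathbf x^{(\ell-1)}+\mathbf q_\ell$, where
$$\mathbf E_\ell=(\mathbf I-\boldsymbol\Gamma_\ell\mathbf A_l)^{-1}\boldsymbol\Gamma_\ell,\qquad\mathbf T_\ell=\mathbf E_\ell\mathbf A_u,\qquad\mathbf q_\ell=\mathbf E_\ell(\mathbf{BL}+\boldsymbol\eta_\ell).$$
The matrices $\mathbf T_\ell$ are non-negative, have the zero pattern of $\mathbf T$, and converge to $\mathbf T$. For each realization, the sequence $(\mathbf q_\ell)$ is bounded.

Put $\mathbf p_0=\mathbf u$ and $\mathbf p_\ell=\mathbf T_\ell\mathbf p_{\ell-1}>\mathbf 0$. For any $\epsilon>0$, we eventually have $\mathbf T_\ell\ge(1-\epsilon)\mathbf T$. Since $\tilde r>1$, all entries of $\mathbf p_\ell$ grow at least geometrically. With $\mathbf D_\ell=\operatorname{diag}(\mathbf p_\ell)$, the matrix $\mathbf S_\ell=\mathbf D_\ell^{-1}\mathbf T_\ell\mathbf D_{\ell-1}$ is row stochastic.

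Let $H$ be the set of nonzero columns of $\mathbf T$. By Theorem 1(a), there are $n$ and $0<c\le c'$ such that every product $\mathbf T_{k+n}\cdots\mathbf T_{k+1}$ has entries in $[c,c']$ in the columns of $H$, and zeros elsewhere. Choose the state of $H$ at which $\mathbf p_k$ is largest. Its column in $\mathbf S_{k+n}\cdots\mathbf S_{k+1}$ has all entries at least $c/(2mc')$. This product therefore multiplies the difference between the largest and smallest entries of any vector by at most $1-c/(2mc')$.

A stochastic matrix never raises the largest entry or lowers the smallest one. Hence, for each $i$, the product $\mathbf S_\ell\cdots\mathbf S_{i+1}$ tends to $\mathbf 1\boldsymbol\pi_i^T$ for some probability vector $\boldsymbol\pi_i$. The vectors $\mathbf D_i^{-1}\mathbf q_i$ are absolutely summable, so
$$\mathbf D_\ell^{-1}\mathbf x^{(\ell)}=\sum_{i=1}^\ell\mathbf S_\ell\cdots\mathbf S_{i+1}\mathbf D_i^{-1}\mathbf q_i\ \longrightarrow\ \beta\mathbf 1,\qquad \beta=\sum_{i\ge1}\boldsymbol\pi_i^T\mathbf D_i^{-1}\mathbf q_i .$$

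We can write $\beta=\boldsymbol\gamma^T\mathbf L+\beta_0$, where $\boldsymbol\gamma$ is deterministic and $\beta_0$ is independent of $\mathbf L$. Since $\mathbf E_i\mathbf B\mathbf 1>\mathbf 0$, we have $\boldsymbol\gamma^T\mathbf 1>0$. Thus $\beta\ne0$ almost surely, and every state variable diverges with the sign of $\beta$. The last claim follows by bounded convergence, because $\tilde{\mathbf w}$ is non-negative and nonzero. ∎

### B. Minimizing the dominant eigenvalue

The schedule optimization in [7] examines all row block permutations. The equality case of Theorem 3(a) shows that minimizing $\tilde r$ is hard even for a single LETS.

**Proposition 2.** *Given a connected LETS and the partition of its missatisfied CNs into layers, it is NP-hard to decide whether some layer order gives $\tilde r\le2+\sqrt5$. This holds even for simple $3$-regular normal graphs. The number of layers is part of the input.*

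*Proof.* Deciding whether a connected simple cubic graph $G$ is $3$-edge-colorable is NP-complete [15]. Take $G$ as the normal graph, with each edge in its own layer. By Theorem 3(a), every order gives $\tilde r\ge\Lambda(3)=2+\sqrt5$.

If $G$ has a proper coloring $\chi:E\to\{1,2,3\}$, order the edges by color. Then (10) holds, so equality is attained. Conversely, if some order attains equality, then the map $\chi$ in (10), reduced modulo $3$, is a proper $3$-edge-coloring. ∎

## V. Examples and Discussions

**Example 1.** The $(5,3)$ LETS of the Tanner $(155,64)$ code has normal graph $K_{2,3}$. Its flooding matrix has $r=\sqrt2$ and period four. The value $\tilde r=2.0136$ is computed numerically in [7].

The bound of [7] gives $\tilde r\ge\sqrt2$, and Theorem 2 gives $\tilde r>2$. With $\mu=\lambda^{1/6}$, equation (7) becomes $\mu^7=\mu^2+1$. Theorem 3 therefore gives
$$\tilde r\ge\lambda_G=\mu^6=2.0136\ldots$$

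This bound is exact. The irreducible block displayed in [7] has order $2m-a=7$, and its rows have ones in the columns
$$\{4\},\ \{5,7\},\ \{1,6\},\ \{1,6,7\},\ \{2,6\},\ \{3,5\},\ \{2,4\}.$$
Direct substitution shows that $(1,\mu^4,\mu,\mu^6,\mu^3,\mu^2,\mu^5)^T$ is an eigenvector for $\mu^6$.

**Example 2.** The $(5,5)$ LETS of the $(640,192)$ code studied in [7] has $d_v=5$, and hence $\bar d=4$. Corollary 1 gives $\tilde r\ge\Lambda(4)=11.44\ldots$ for all $5040$ layer orders. The smallest value found by enumeration in [7] is $12.402$. For a $4$-regular normal graph, the bound $\tilde r\ge r$ gives only $3$.

The proof of Theorem 3 also identifies the extremal layer patterns for regular LETSs. The minimum is attained when all VNs use the same $d$ layers. The maximum is attained when each VN uses a run of $d$ cyclically consecutive layers and the runs of adjacent VNs are suitably staggered.

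## VI. Conclusion

We strengthened the spectral results of [7] for connected LETSs that are not simple cycles. The dominant eigenvalue of the row layered transition matrix strictly dominates the rest of the spectrum and exceeds the square of the flooding eigenvalue. For regular normal graphs, we found its exact minimum and maximum for every degree and every bound on the number of layers. For irregular graphs, the bounds remain valid, but we have not determined the exact extremes within each class $(a,b)$.

## Appendix: Proof of Theorem 2(b) and (c)

Let $G$ be obtained from a connected $D$-regular multigraph, with $D\ge3$ and loops allowed, by replacing each edge with a path of $k\ge3$ edges. We call such a path, together with a direction, a *chain*. Assigning the value $(D-1)^{-i/k}$ to the $i$th state of every chain gives a positive eigenvector of $\mathbf A$. Hence
$$r=(D-1)^{1/k}.$$

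For a chain $P$, let $j(P)$ be the number of its $k-1$ internal vertices at which the layer decreases. Let $f(P)>0$ be the value of $\mathbf u$ at its first state. By (1) and (2),
$$f(P)=\sum_{P'}\zeta^{\,j(P')+\epsilon(P,P')}f(P'),\qquad\epsilon(P,P')\in\{0,1\}.\tag{16}$$
The sum is over the $D-1$ chains that end where $P$ starts, other than the reverse of $P$. Suppose that $j(P')\ge j\ge1$ for every chain. Taking $P$ with the largest $f(P)$ gives $1\le(D-1)\zeta^j$, that is,
$$\tilde r\le(D-1)^{1/j}.\tag{17}$$

(b) Fix $\alpha>1$ and $\kappa\ge2$. For large $k$, put $n=\lceil\alpha^k\rceil$ and $j=\lfloor(k-1)/\kappa\rfloor$. Let $G$ consist of $n$ cycles of length $k$ sharing one vertex, so that $D=2n$.

Put each edge in its own layer, and choose a forward direction on each cycle. Order the layers so that, along each forward chain, the layer decreases $j$ times and then increases. Each reverse chain then has $k-1-j\ge j$ decreases, so (17) applies.

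For a lower bound, take the forward chain $P$ with the smallest $f(P)$. All $n$ forward chains occur in (16), so $1\ge n\zeta^{j+1}$. Therefore
$$r=(2n-1)^{1/k},\qquad n^{1/(j+1)}\le\tilde r\le(2n-1)^{1/j}.$$
As $k\to\infty$, the pair $(r,\tilde r)$ tends to $(\alpha,\alpha^\kappa)$. Such points are dense in the stated region. By part (a), no pair lies outside it.

(c) Join two vertices by three paths of odd length $k\ge3$. For $i=1,2,3$, let the $i$th path alternate between layer $i$ and another of the three layers, starting and ending with layer $i$. This is a proper coloring with $\Delta=J=3$, and every chain has $j(P)=(k-1)/2$. By (17),
$$\tilde r\le2^{2/(k-1)}=r^{2k/(k-1)}.$$
The exponent tends to $2$ as $k\to\infty$. ∎

## References

[1] T. Richardson, "Error floors of LDPC codes," in *Proc. 41st Allerton Conf.*, 2003, pp. 1426–1435.

[2] J. Sun, "Studies on graph-based coding systems," Ph.D. dissertation, Ohio State Univ., 2004.

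[3] C. Schlegel and S. Zhang, "On the dynamics of the error floor behavior in (regular) LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, pp. 3248–3264, 2010.

[4] B. K. Butler and P. H. Siegel, "Error floor approximation for LDPC codes in the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 60, pp. 7416–7441, 2014.

[5] Z. Zhao, H. Xiong, Z. Ye, L. Li, and G. Yan, "Turán-theoretic bounds on several elementary trapping sets in LDPC codes," arXiv:2604.12332, 2026.

[6] J. O. Brevik and M. E. O'Sullivan, "The sum-product algorithm for degree-2 check nodes and trapping sets," arXiv:1411.2169, 2014.

[7] A. Farsiabi and A. H. Banihashemi, "Error floor analysis of LDPC row layered decoders," arXiv:2104.06867, 2021.

[8] A. Farsiabi and A. H. Banihashemi, "Error floor analysis of LDPC column layered decoders," arXiv:2107.11479, 2021.

[9] E. Sharon, S. Litsyn, and J. Goldberger, "Efficient serial message-passing schedules for LDPC decoding," *IEEE Trans. Inf. Theory*, vol. 53, pp. 4076–4091, 2007.

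[10] R. S. Varga, "Orderings of the successive overrelaxation scheme," *Pacific J. Math.*, vol. 9, pp. 925–939, 1959.

[11] H. Bass, "The Ihara–Selberg zeta function of a tree lattice," *Int. J. Math.*, vol. 3, pp. 717–797, 1992.

[12] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, pp. 53–57, 2002.

[13] M. Flammini and S. Pérennès, "Lower bounds on systolic gossip," *Inform. Comput.*, vol. 196, pp. 71–94, 2005.

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge Univ. Press, 1985.

[15] I. Holyer, "The NP-completeness of edge-coloring," *SIAM J. Comput.*, vol. 10, pp. 718–720, 1981.
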